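# The Cost of Relaxation in Learning Dense Local Lindbladians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether relaxation makes a local Lindbladian harder to learn than dephasing of the same strength. When the Hamiltonian is dense it does, and we determine by how much. Let $\mathcal L$ be a $k$-local Lindbladian on $n$ qubits with low-intersection dissipators. Suppose that the coefficients touching each qubit have Euclidean norm at most $\lambda$, and that $\mathcal L(I)$ has normalized Frobenius norm at most $\nu$. Learning all coefficients to error $\varepsilon$ without interleaved control takes $\widetilde\Theta(\Lambda_*^2/\varepsilon^2)$ experiments and $\widetilde\Theta(\Lambda_*/\varepsilon^2)$ total evolution time, where
$$\Lambda_*=\lambda^{1/k}(\lambda+\nu)^{1-1/k}.$$
With no promise on $\nu$, the optimal experiment count is $\widetilde\Theta(n^{1-1/k}\lambda^2/\varepsilon^2)$. The best previous bound was $\widetilde O(n^{k-1}\lambda^2/\varepsilon^2)$.

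The upper bound uses only product states and single-qubit measurements. The lower bound uses only single-qubit amplitude damping, and it allows adaptivity, ancillas and joint measurements. Interleaved control reduces the total evolution time to $\widetilde\Theta(\lambda/\varepsilon^2)$, but the number of experiments must still grow as a power of $n$.

## 1 Introduction

Calibrating a quantum device means learning the generator of its dynamics. For a Markovian system of qubits, this generator is a Lindbladian
$$\mathcal L(\rho)=-\mathrm i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{b,c\ne0}\gamma_{bc}\Big(P_b\rho P_c-\tfrac12\{P_cP_b,\rho\}\Big).\tag{1}$$
The task is to estimate the coefficients $h_a$ and $\gamma_{bc}$ by running $e^{t\mathcal L}$.

Arad, Chen, Guo, Rebentrost and Yu [ACG+26] studied the case in which every term acts on at most $k$ qubits and every qubit meets a bounded number of dissipative terms. They showed that $\widetilde\Theta(\Lambda^2/\varepsilon^2)$ experiments are necessary and sufficient, where $\Lambda$ bounds the sum of the norms of the terms on one qubit. Their hard instance is dephasing. At fixed $\Lambda$, therefore, no type of noise is substantially worse than dephasing.

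Their setting places no degree bound on the Hamiltonian, but $\Lambda$ is a coarse measure of a dense Hamiltonian. Take all-to-all $k$-body couplings of size $n^{-(k-1)/2}$, as in a spin glass. In a random product state each qubit feels a field of order one, yet $\Lambda^2$ is of order $n^{k-1}$. Whether the field stays small depends on the noise. Dephasing is *unital*, meaning that $\mathcal L(I)=0$, and it leaves the qubits unpolarized on average. Relaxation aligns them, so their weak couplings can begin to add up.

**Question 1.** *If only the Euclidean norm of the coefficients on each qubit is bounded, how does the cost of learning depend on the non-unitality of the noise?*

A learner might try to avoid this effect by choosing better inputs or by acting during the evolution.

**Question 2.** *Can entanglement, adaptivity or control remove this dependence?*

We answer Question 1 up to logarithmic factors. For Question 2, entangled inputs and adaptivity do not help. Control removes the dependence from the evolution time, but not from the experiment count.

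### 1.1 Results

**Access model and resource measures.** An *experiment* is one use of $e^{t\mathcal L}$ for a chosen $t$. We write $N$ for the number of experiments and $T_{\rm tot}$ for the sum of their durations.

A learner is *control-free* if each input is freshly prepared from classical data. The input may be entangled across the system and any ancillas. Outputs may be stored and measured jointly, and all choices may depend on earlier outcomes. A learner *with control* may also process an output coherently and feed it into a later experiment.

**Dense local Lindbladians.** Fix constants $k\ge2$ and $d\ge4$. We consider generators (1) in which every term acts on at most $k$ qubits, and every qubit meets at most $d$ pairs $(b,c)$ with $\gamma_{bc}\neq0$. Such a generator belongs to the class $\mathcal C(\lambda,\nu)$ if
$$\max_i\Big(\sum_{a:\,i\in\operatorname{supp}(a)}h_a^2+\sum_{(b,c):\,i\in\operatorname{supp}(b,c)}|\gamma_{bc}|^2\Big)\le\lambda^2,\qquad 2^{-n}\operatorname{tr}\big(\mathcal L(I)^2\big)\le\nu^2 .$$
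Unital noise has $\nu=0$. Amplitude damping at rate $\kappa$ on $m$ qubits has $\nu=\kappa\sqrt m$. The second condition is automatic when $\nu=2\lambda\sqrt{dn}$. Throughout,
$$\Lambda_*:=\lambda^{1/k}(\lambda+\nu)^{1-1/k}.$$

**Problem 1.** Given $\lambda,\nu,\varepsilon,\delta$ and access to $e^{t\mathcal L}$ for an unknown $\mathcal L\in\mathcal C(\lambda,\nu)$, estimate every $h_a$ and $\gamma_{bc}$ to error $\varepsilon$, with probability at least $1-\delta$. The set of nonzero terms is not given.

We assume $\varepsilon\le\lambda/16$, and take $\delta=1/3$ in lower bounds.

**Theorem 1.1** (Upper bound; informal version of Theorem 3.5). *Problem 1 has an algorithm with the following guarantees.*

1. *(Experiment count) $N=\widetilde O(\Lambda_*^2/\varepsilon^2)$.*
2. *(Total evolution time) $T_{\rm tot}=\widetilde O(\Lambda_*/\varepsilon^2)$.*
3. *(Time resolution) Each experiment lasts $\widetilde\Theta(1/\Lambda_*)$.*
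4. *(Experimental primitives) It is non-adaptive, uses no ancillas, and needs only product Pauli preparations and measurements.*
5. *(Classical overhead) Post-processing takes time $\widetilde O(n^k\Lambda_*^2/\varepsilon^2)$.*

**Theorem 1.2** (Lower bound; informal version of Theorem 4.2). *For $0\le\nu\le\lambda\sqrt{n-1}$, every control-free learner needs $\Omega(\Lambda_*^2/\varepsilon^2)$ experiments and $\Omega(\Lambda_*/\varepsilon^2)$ total evolution time. This holds even if the only unknown is the sign of one Hamiltonian coefficient.*

With no promise on $\nu$, the optimal control-free costs are thus
$$N=\widetilde\Theta\big(n^{1-1/k}\lambda^2/\varepsilon^2\big),\qquad T_{\rm tot}=\widetilde\Theta\big(n^{(1-1/k)/2}\lambda/\varepsilon^2\big).$$
For two-body interactions, replacing dephasing by amplitude damping multiplies the worst-case experiment count by $\widetilde\Theta(\sqrt n)$. The penalty begins at damping rates as small as $\lambda/\sqrt n$.

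**Theorem 1.3** (Learning with control; informal version of Theorems 3.7 and 4.3). *With control, the optimal total evolution time is $\widetilde\Theta(\lambda/\varepsilon^2)$ for every $\nu$. For $\nu\le\lambda\sqrt{n-1}$, the experiment count is still $\Omega(\Lambda_*/\varepsilon)$.*

**Remark** (Random signs). The penalty requires couplings that add coherently. It disappears when the Hamiltonian coefficients have independent random signs (Proposition 3.6).

### 1.2 Related work

**Hamiltonian learning.** Bakshi, Liu, Moitra and Tang [BLMT24] learn local Hamiltonians of unknown structure under a local $\ell^1$ bound. Limits on control-free learning of closed systems appear in [DOS24, ZG26].

**Lindbladian learning.** The closest work is [ACG+26]. We use its experiment and its coefficient recovery unchanged, and show that the experiment can be run for much longer. Lewis, Tang and Wright [LTW26] and Möbus et al. [MBFR26] also assume a local $\ell^1$ bound. Chen and Yu [CY26] learn arbitrary Lindbladians with an experiment count quadratic in the global strength. On our class these strength parameters can reach order $n^{(k-1)/2}\lambda$, so the best resulting guarantee is $\widetilde O(n^{k-1}\lambda^2/\varepsilon^2)$ experiments. If one also knows that $\Lambda<\Lambda_*$, as for short-range lattice models with damping, the bound of [ACG+26] is the better one.

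Lower bounds polynomial in $n$ are proved in [LTW26, CY26]. They use unital dissipators of large degree. Our instances use non-unital single-qubit noise and a different mechanism.

**Sources of the techniques.** It is well known that commutators can grow more slowly in Frobenius norm than in operator norm [TCE+20, YL20]. Reasoning of that kind suffices when $\nu=0$. Our contribution is the dependence on $\nu$.

Lemma 3.1 is a quantum analogue of Cruzeiro's density estimate for flows [Cru83], proved by Gross's method of varying the exponent [Gro75]. The hard instance is a Landau–Zener sweep [Zen32], analyzed by the splitting used in van der Corput's lemma. The pairing of random couplings in Proposition 3.6 is in the spirit of [CL21]. Theorem 3.7 adapts the bit-flip code of error-corrected metrology [KLSL14]. Romanov et al. [RIG+26] previously used codes to reshape an unknown Lindbladian.

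### 1.3 Technical overview

**The time scale.** In time $t$, the noise can shift a collective observable by $\nu t$ standard deviations. A $k$-body coupling turns this shift into a field $\lambda(\nu t)^{k-1}$. For $\nu\ge\lambda$, the accumulated phase $\lambda t(\nu t)^{k-1}$ reaches one at $t\approx1/\Lambda_*$.

**Bounding the derivatives.** We weight a Pauli operator on $j$ qubits by $\theta^j$. The terms of $\mathcal L^\dagger$ that enlarge supports then cost $\lambda\theta^{k-1}$. The terms coming from $\mathcal L(I)$ shrink supports and cost $\nu/\theta$. Balancing the two gives $\Lambda_*$.

Interpolation needs derivative bounds at positive times, when the evolved maximally mixed state may be nearly orthogonal to the initial one. We show that its purity grows by at most a factor $e^{O(\nu^2t^2)}$, whatever the Hamiltonian. Hypercontractivity at exponent $1+\theta^2$ absorbs this factor with the same weights.

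**Lower bounds.** A decaying bath sweeps the longitudinal field on a probe qubit. A weak transverse field matters only while the longitudinal field is near zero. Decay is irreversible, so this happens at most once, and for time $O(1/\Lambda_*)$, whatever the input state.

### 1.4 Discussion

Three questions remain open.

1. **Experiment count with control.** The optimum lies between $\Omega(\Lambda_*/\varepsilon+\lambda^2/\varepsilon^2)$ and $\widetilde O(\Lambda_*^2/\varepsilon^2)$.
2. **Using both promises.** Do $\widetilde O(\lambda\Lambda/\varepsilon^2)$ experiments suffice when both $\lambda$ and $\Lambda$ are known? Our two-local instance with $\nu=\lambda\sqrt{n-1}$ requires this many.
3. **Dense dissipators.** We keep $d$ constant and do not optimize the dependence on it.

## 2 Background

### 2.1 Notation

Constants depend only on $k$ and $d$. A tilde hides powers of logarithms of $n$, $1/\delta$ and $(\lambda+\nu)/\varepsilon$. We write $\tau=2^{-n}\operatorname{tr}$ and use the *normalized* Schatten norms $\|A\|_p=\tau(|A|^p)^{1/p}$. The operator norm is $\|A\|$.

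### 2.2 Pauli operators

Labels $v\in\mathbb F_2^{2n}$ index the tensor products $P_v$ of $I,X,Y,Z$, so that $P_aP_b$ is a phase times $P_{a\oplus b}$. The weight of $v$ is $|v|=|\operatorname{supp}(v)|$, and $\operatorname{supp}(b,c)=\operatorname{supp}(b)\cup\operatorname{supp}(c)$. We write $v|_S$ for the restriction of $v$ to $S$, and $u\preceq v$ if $u=v|_{\operatorname{supp}(u)}$.

The *degree* of $A=\sum_vA_vP_v$ is the largest $|v|$ with $A_v\ne0$. For $\theta\geq 1$, set
$$\|A\|_{(\theta)}^2=\sum_v\theta^{2|v|}|A_v|^2 .$$

**Fact 2.1** (Hypercontractivity [MO10]). *For Hermitian $A$ and $\theta\ge1$, we have $\|A\|_{1+\theta^2}\le\|A\|_{(\theta)}$.*

### 2.3 Non-unitality

Let
$$J:=\mathcal L(I)=\sum_{b,c}\gamma_{bc}[P_b,P_c]=\sum_{u\ne0}J_uP_u .$$
The $J_u$ are real. Each $u$ with $J_u\ne0$ equals $b\oplus c$ for at least one and at most $d$ pairs with $\gamma_{bc}\ne0$. Hence $|u|\le k$, and each qubit lies in the support of at most $d$ such labels. Cauchy–Schwarz gives $\|J\|_2^2\le4d\sum_{b,c}|\gamma_{bc}|^2\le4dn\lambda^2$.

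### 2.4 Pauli transfer matrix

Define $R_{vw}(t)=\tau(P_ve^{t\mathcal L}(P_w))$ and $L_{vw}=R_{vw}'(0)$. Let $\mathcal T_k$ be the set of $O(n^k)$ pairs with $|\operatorname{supp}(v,w)|\le k$. None of the following statements needs a bound on the strength of $\mathcal L$.

**Fact 2.2** ([ACG+26, Sections 2.5 and 3]).

(a) *Prepare a random product Pauli eigenstate, evolve it for time $t$, and measure in a random product Pauli basis. The record gives, for every $(v,w)\in\mathcal T_k$, an unbiased estimate of $R_{vw}(t)$ of modulus at most $9^k$, computable in time $O(1)$.*

(b) *Let $t_j=\frac T2(1-\cos(j\pi/q))$ for $0\le j\le q$. There are explicit weights $\beta_j$ with $\sum_{j\ge1}|\beta_j|\le4q^2/(3T)$ such that every smooth real $f$ satisfies*
$$\Big|f'(0)-\sum_{j=0}^q\beta_jf(t_j)\Big|\le\frac{T^q}{(q+1)!}\sup_{[0,T]}|f^{(q+1)}| .$$

(c) *From estimates of all $L_{vw}$, $(v,w)\in\mathcal T_k$, with error at most $\eta$, one can compute all coefficients with error at most $K\eta$ in time $\widetilde O(n^k)$. Here $K=2\sum_{j=0}^{k-1}(2d)^j$.*

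(d) *In the expansion $\mathcal L(A)=\sum_{b,c}\chi_{bc}P_bAP_c$, we have $h_a=\frac{\mathrm i}2(\chi_{a0}-\chi_{0a})$ and $\gamma_{bc}=\chi_{bc}$ for $a,b,c\ne0$.*

## 3 Learning algorithm and analysis

Fix $\mathcal L\in\mathcal C(\lambda,\nu)$ and set
$$\theta=(1+\nu/\lambda)^{1/k},\qquad\text{so that}\qquad\Lambda_*=\lambda\theta^{k-1}=(\lambda+\nu)/\theta .\tag{2}$$
Sections 3.1 and 3.2 bound the derivatives of $R_{vw}$, and Section 3.3 deduces the upper bound. Sections 3.4 and 3.5 treat random signs and control.

### 3.1 Growth of purity

Let $f_t=e^{t\mathcal L}(I)$. This operator is positive, and $\|f_t\|_1=1$.

**Lemma 3.1** (Purity bound). *For every $t\ge0$, we have $\ln\|f_t\|_2\le2kd\,\nu^2t^2$.*

*Proof.* We first bound the exponential moments of $J$. Greedy colouring splits its Pauli terms into $kd$ classes, each consisting of terms with disjoint supports. Convexity of $A\mapsto\ln\tau(e^A)$ gives, for real $x$,
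$$\ln\tau(e^{xJ})\le\frac1{kd}\sum_u\ln\cosh(kd\,xJ_u)\le\frac{kd}2x^2\nu^2 .\tag{3}$$

Next, diagonalize $\gamma$ to obtain jump operators $L_j$, so that $J=\sum_j[L_j,L_j^\dagger]$. Let $f$ be positive definite, with eigenvalues $\phi_y$ and eigenvectors $|y\rangle$. Put $r_{yz}=\sum_j|\langle y|L_j|z\rangle|^2$. For $p>1$, the Hamiltonian contributes nothing to $\operatorname{tr}(f^{p-1}\mathcal L(f))$. Young's inequality therefore gives
$$\begin{aligned}\operatorname{tr}\big(f^{p-1}\mathcal L(f)\big)&=\sum_{y,z}r_{yz}\big(\phi_y^{p-1}\phi_z-\phi_z^p\big)\\&\le\Big(1-\frac1p\Big)\sum_{y,z}r_{yz}\big(\phi_y^p-\phi_z^p\big)=\Big(1-\frac1p\Big)\operatorname{tr}(f^pJ).\end{aligned}\tag{4}$$
This applies to every $f_s$, because the no-jump term in its jump expansion is positive definite.

Fix $t>0$. For $0\le s\le t$, define $p=p(s)$ by $1/p=1/4+s/(4t)$, so that $p$ decreases from $4$ to $2$. Let $g(s)=\ln\|f_s\|_{p(s)}$ and $\sigma=f_s^p/\operatorname{tr}f_s^p$. Direct differentiation gives $\partial_p\ln\|f_s\|_p=p^{-2}D(\sigma\|I/2^n)$, where $D$ is the relative entropy. Since $p'/p^2=-1/(4t)$, inequality (4) yields
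$$g'(s)\le\frac1{4t}\Big(x\operatorname{tr}(\sigma J)-D(\sigma\|I/2^n)\Big),\qquad x=4t(1-1/p)\in[2t,3t] .$$
By the Gibbs variational principle, the bracket is at most $\ln\tau(e^{xJ})$. Thus (3) gives $g'(s)\le\frac98kd\,\nu^2t$. Integrating from $g(0)=0$ proves the lemma. ∎

**Lemma 3.2.** *Let $t_*=1/(2\sqrt{kd}\,\Lambda_*)$. For Hermitian $A$ and $0\le t\le t_*$,*
$$\|e^{t\mathcal L^\dagger}(A)\|_1\le e\,\|A\|_{(\theta)} .$$

*Proof.* Let $p=1+\theta^2\ge2$, with conjugate exponent $\bar p$. Split $A$ into its positive and negative parts. Positivity of $e^{t\mathcal L^\dagger}$ and Hölder's inequality give
$$\|e^{t\mathcal L^\dagger}(A)\|_1\le\tau(f_t|A|)\le\|f_t\|_{\bar p}\|A\|_p .$$
By (2), $\nu t\le\theta/(2\sqrt{kd})$, so Lemma 3.1 gives $\ln\|f_t\|_2\le\theta^2/2$. Hence
$$\|f_t\|_{\bar p}\le\|f_t\|_1^{1-2/p}\|f_t\|_2^{2/p}\le e^{\theta^2/p}\le e .$$
Fact 2.1 bounds $\|A\|_p$ by $\|A\|_{(\theta)}$. ∎

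### 3.2 Derivative bounds

**Lemma 3.3** (One application of the generator). *If $A$ has degree at most $m$, where $m\ge1$, then $\mathcal L^\dagger(A)$ has degree at most $m+k-1$, and*
$$\|\mathcal L^\dagger(A)\|_{(\theta)}\le Cm^{k+1}\Lambda_*\|A\|_{(\theta)} .$$

*Proof.* Put $\alpha_v=\theta^{|v|}|A_v|$ and $B=(4(m+k))^k$. A set of at most $m+k$ qubits supports at most $B$ labels of weight at most $k$. We split $\mathcal L^\dagger$ into three maps.

*The Hamiltonian part.* A pair $(v,a)$ contributes only if $|v|\le m$, $|a|\le k$, and $P_a$ anticommutes with $P_v$. All sums in this part run over such pairs. We have $\mathrm i[P_a,P_v]=\pm2P_w$ with $w=v\oplus a$. On some qubit, $a$ and $v$ carry different non-identity Paulis, and this qubit lies in the supports of $a$, $v$ and $w$. So $|w|\le|v|+k-1$, and the weighted coefficient of $P_w$ in the image has modulus at most
$$2\theta^{k-1}\sum_a|h_a|\alpha_{w\oplus a}.$$

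Write $a=a'\oplus a''$ with $a'=a|_{\operatorname{supp}(w)}$, and let $W(a')$ be the sum of $h_b^2$ over all labels $b\succeq a'$. For fixed $w$, there are at most $B$ values of $a'$. Apply Cauchy–Schwarz first over these values and then over $a''$:
$$\Big(\sum_a|h_a|\alpha_{w\oplus a}\Big)^2\le B\sum_aW(a')\,\alpha_{w\oplus a}^2 .$$

Now sum over $w$ and collect the terms with a given $v=w\oplus a$. Outside $\operatorname{supp}(w)$, the labels $a$ and $v$ agree. Thus $a''\preceq v$, which leaves at most $B$ choices for $a''$. The support of $a'$ meets that of $v$. The sum of $W(a')$ over all such $a'$ is at most $2^km\lambda^2$, since each Hamiltonian label has at most $2^k$ restrictions. The Hamiltonian part therefore has norm at most
$$2B\sqrt{2^km}\;\lambda\theta^{k-1}.\tag{5}$$

*The lowering part.* Define
$$\mathcal A(P_v)=\sum_{0\ne u\preceq v}J_uP_{v\oplus u}.$$
Every term lowers the weight by at least one. By Cauchy–Schwarz, the squared weighted coefficient of $P_w$ in $\mathcal A(A)$ is at most $\nu^2\theta^{-2}\sum_u\alpha_{w\oplus u}^2$. Here $u$ has weight at most $k$ and support disjoint from that of $w$. Each $v=w\oplus u$ occurs at most $B$ times, so $\mathcal A$ has norm at most
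$$\sqrt B\;\nu/\theta.\tag{6}$$

*The rest of the dissipator.* For a pair $(b,c)$, put $S=\operatorname{supp}(b,c)$ and $u=b\oplus c$. Then
$$P_cP_vP_b-\tfrac12\{P_cP_b,P_v\}=\zeta_{bc}(v)P_{v\oplus u}.$$
The factor $\zeta_{bc}(v)$ has modulus at most $2$, depends only on $v|_S$, and vanishes when $v|_S=0$. Also,
$$J_u=\tau(\mathcal L^\dagger(P_u))=\sum_{b\oplus c=u}\gamma_{bc}\zeta_{bc}(u).$$
After $\mathcal A$ is subtracted, the pair $(b,c)$ therefore sends $P_v$ to $P_w$, $w=v\oplus u$, with coefficient
$$\gamma_{bc}\big(\zeta_{bc}(v)-\mathbf 1[u\preceq v]\,\zeta_{bc}(u)\big).$$
This vanishes if $v|_S=0$, since $u\preceq v$ then forces $u=0$. It also vanishes if $w|_S=0$, since then $v|_S=u$.

So only pairs whose support meets both $\operatorname{supp}(v)$ and $\operatorname{supp}(w)$ contribute, and for them $|w|\le|v|+k-1$. The sum of $|\gamma_{bc}|$ over the pairs meeting one qubit is at most $\sqrt d\,\lambda$. Hence all absolute row and column sums of this map, restricted to degree at most $m$, are at most $4(m+k)\sqrt d\,\lambda$. By the Schur test, its weighted norm is at most
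$$4(m+k)\sqrt d\;\lambda\theta^{k-1}.\tag{7}$$

Adding (5), (6) and (7) and using (2) completes the proof. ∎

**Corollary 3.4.** *There is a constant $C_1\ge\sqrt{kd}$ such that, for all $(v,w)\in\mathcal T_k$, $r\ge1$ and $0\le t\le t_*$,*
$$|R_{vw}^{(r)}(t)|\le e\,\theta^k\,(r!)^{k+1}(C_1\Lambda_*)^r .$$

*Proof.* The operator $A=(\mathcal L^\dagger)^r(P_v)$ is Hermitian, and $R_{vw}^{(r)}(t)=\tau(P_we^{t\mathcal L^\dagger}(A))$. By Lemma 3.2, this has modulus at most $e\|A\|_{(\theta)}$. Start from $\|P_v\|_{(\theta)}\le\theta^k$ and apply Lemma 3.3 with $m=k,2k,\dots,rk$. ∎

The prefactor $\theta^k$ and the extra factorials will cost only logarithmic factors.

### 3.3 Complexity of the algorithm

**Theorem 3.5** (Upper bound). *Let $Q=\log((\lambda+\nu)/\varepsilon)$. Problem 1 can be solved non-adaptively with the experiments of Fact 2.2(a), using*
$$N=O\Big(Q^{2k+5}\,\frac{\Lambda_*^2}{\varepsilon^2}\log\frac n\delta\Big),\qquad T_{\rm tot}=O\Big(Q^{k+5}\,\frac{\Lambda_*}{\varepsilon^2}\log\frac n\delta\Big).$$
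*Each duration is $\widetilde\Theta(1/\Lambda_*)$, and the classical running time is $\widetilde O(n^kN)$.*

*Proof.* Set
$$\eta=\frac\varepsilon K,\qquad q=\Big\lceil\log_2\frac{2eC_1\theta^k\Lambda_*}{\eta}\Big\rceil=O(Q),\qquad T=\frac1{2C_1(q+1)^k\Lambda_*}\le t_* .$$
Run $M$ experiments at each node $t_1,\dots,t_q$, and average the estimates to obtain $\bar R_{vw}(t_j)$. Form
$$\hat L_{vw}=\beta_0\mathbf 1[v=w]+\sum_{j=1}^q\beta_j\bar R_{vw}(t_j).$$
By Fact 2.2(b), Corollary 3.4 and $(q+1)!\le(q+1)^q$, the bias is at most
$$e\,\theta^k(q+1)^{kq}(C_1\Lambda_*)^{q+1}T^q=eC_1\theta^k\Lambda_*2^{-q}\le\eta/2 .$$

Apart from its constant term, $\hat L_{vw}$ is an average of $M$ independent variables of modulus $O(q^2/T)$. Take $M=O(q^4T^{-2}\eta^{-2}\log(n/\delta))$. By Hoeffding's inequality and a union bound, all statistical errors are then at most $\eta/2$, with probability at least $1-\delta$. Fact 2.2(c) returns all coefficients to error $\varepsilon$.

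The resource bounds follow from $N=qM$, $T_{\rm tot}\le NT$ and $t_1=\Theta(T/q^2)$. ∎

### 3.4 Random signs

**Proposition 3.6.** *Fix $\mathcal L\in\mathcal C(\lambda,\nu)$ and multiply its Hamiltonian coefficients by independent uniform signs. With suitable $T$ and $q$, the same algorithm learns the resulting generator with $N=\widetilde O(\lambda^2/\varepsilon^2)$ and $T_{\rm tot}=\widetilde O(\lambda/\varepsilon^2)$. It succeeds with probability at least $1-\delta$ over the signs and the outcomes.*

*Proof.* Expand $R_{vw}^{(r)}(0)^2$ as a sum over sequences of $2r$ terms of the generator. A sequence contributes at most $2^{2r}$ times the product of the moduli of its coefficients. It contributes nothing unless, for each $j$, its $j$th term meets the union of $\operatorname{supp}(v)$ and the earlier supports. This union has at most $jk$ qubits.

After averaging over the signs, every Hamiltonian label present must occur at least twice. Since $|h_a|\le\lambda$, we may charge $h_a^2/\lambda$ to the first occurrence and $\lambda$ to each repetition. At position $j$, the total charge is then at most $jk\lambda$ for new labels, $j\lambda$ for repeated labels, and $jk\sqrt d\,\lambda$ for dissipative terms. Therefore
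$$\mathbb E\,R_{vw}^{(r)}(0)^2\le(2r)!\,(6k\sqrt d\,\lambda)^{2r}\le(r!)^2(12k\sqrt d\,\lambda)^{2r}.$$

Take $T=1/(24k\sqrt d\,\lambda)$. The function $R_{vw}$ is entire, and the supremum on $[0,T]$ of its Taylor remainder after degree $q$ has expectation at most $2^{-q}$. This remainder vanishes at zero, and the rule in Fact 2.2(b) is exact up to degree $q$. So the expected absolute bias is $O(\lambda q^22^{-q})$.

By Markov's inequality and a union bound, some $q=O(\log(n\lambda/(\varepsilon\delta)))$ makes all biases at most $\eta/2$ with probability at least $1-\delta/2$. The sampling and recovery steps are as in Theorem 3.5. ∎

### 3.5 Learning with control

Control lets us move every bit flip to a spare register, where it no longer affects the fields.

**Theorem 3.7.** *For every $\nu$, a learner with control can solve Problem 1 with $T_{\rm tot}=\widetilde O(\lambda/\varepsilon^2)$.*

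*Proof.* Use the system $\mathsf S$ and two further $n$-qubit registers $\mathsf F$ and $\mathsf E$. Define a channel $\Phi_s$ on $\mathsf{SF}$ as follows, with all CNOT gates applied qubit by qubit.

1. Prepare $\mathsf E$ in $|0^n\rangle$ and apply CNOTs from $\mathsf S$ to $\mathsf E$.
2. Apply $e^{s\mathcal L}$ to $\mathsf S$, and repeat these CNOTs.
3. Apply CNOTs from $\mathsf E$ to $\mathsf S$ and from $\mathsf E$ to $\mathsf F$, then discard $\mathsf E$.

Write $P_b=\varphi_bX^{x_b}Z^{z_b}$, where $\varphi_b$ is a known phase. If $P_b$ is inserted in place of the evolution, the circuit applies $\varphi_bP_{b'}$, where $P_{b'}=Z_{\mathsf S}^{z_b}X_{\mathsf F}^{x_b}$. It leaves $\mathsf E$ in the state $|x_b\rangle$. Hence $\Phi_s=\mathrm{id}+s\mathcal L'+O(s^2)$, with
$$\mathcal L'(A)=\sum_{b,c:\ x_b=x_c}\varphi_b\overline{\varphi_c}\,\chi_{bc}\,P_{b'}AP_{c'} .$$
The error constant here may depend on $n$ and $\lambda$, but it is uniform over the class. Thus $(\Phi_{t/M})^M\to e^{t\mathcal L'}$ uniformly as $M\to\infty$. In particular $\mathcal L'$ is a Lindbladian, and we can simulate $e^{t\mathcal L'}$ to any accuracy using total evolution time $t$.

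The map $b\mapsto b'$ is injective. By Fact 2.2(d), the coefficients of $\mathcal L'$ are the $h_a$ with $P_a$ diagonal and, up to known phases, the $\gamma_{bc}$ with $P_{b\oplus c}$ diagonal. So $\mathcal L'$ is $2k$-local and obeys the same bounds $d$ and $\lambda$. All the $P_{b'}$ commute, so $\mathcal L'(I)=0$. Theorem 3.5, with locality $2k$ and $\nu=0$, learns $\mathcal L'$ in total time $\widetilde O(\lambda/\varepsilon^2)$.

Finally, repeat the procedure in $O(\log(n/\delta))$ random product Pauli bases. A Pauli operator of weight at most $k$ is diagonal in a random basis with probability at least $3^{-k}$. With probability at least $1-\delta/3$, every coefficient is therefore covered. Allot a further $\delta/3$ each to the learning failures and the simulation errors. ∎

This protocol uses very short steps, and we make no claim about its experiment count.

## 4 Lower bounds

### 4.1 Construction of hard instances

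Let $m=n-1\ge1$ and $h=2\varepsilon$. Qubit $0$ is a probe, and qubits $1,\dots,m$ form a bath. For $\lambda\le\nu\le\lambda\sqrt m$, let $\mathcal L_\pm$ have Hamiltonian and jump operators
$$H_\pm=\pm hX_0+gZ_0G^{k-1},\qquad L_j=\sqrt\kappa\,|0\rangle\langle1|_j\quad(1\le j\le m),$$
where
$$G=\frac1{\sqrt m}\sum_{j=1}^mZ_j,\qquad g=\frac{\lambda}{2\sqrt{(2k-3)!!}},\qquad\kappa=\frac\nu{\sqrt m}\le\lambda .$$

These generators are $k$-local. The even moments of $G$ are at most those of a standard Gaussian, so $\tau(G^{2k-2})\le(2k-3)!!$. The squares of all Hamiltonian coefficients therefore sum to at most $\lambda^2/64+\lambda^2/4$. Each bath qubit has four dissipative coefficients, of modulus $\kappa/4$, and $J=\kappa\sum_jZ_j$ has norm $\nu$. Hence $\mathcal L_\pm\in\mathcal C(\lambda,\nu)$.

For $\nu<\lambda$, take instead $H_\pm=\pm hX_0+\frac\lambda2Z_0$ and no noise. In both cases, an $\varepsilon$-accurate learner identifies the sign.

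**Lemma 4.1** (One passage through resonance). *For every $t\ge0$, the channels $e^{t\mathcal L_\pm}$ have Stinespring isometries $V_\pm$ into a common space such that*
$$\|V_+-V_-\|\le C\varepsilon\min\{t,1/\Lambda_*\}.$$

*Proof.* Assume first that $\nu\ge\lambda$.

*Step 1: reduction to classical bath paths.* Label the computational basis states of the bath by their sets $y$ of excited qubits. A decay record $\omega$ consists of a set $D\subseteq[m]$ and times $s_j\in[0,t]$ for $j\in D$. For $D\subseteq y$, its probability density given $y$ is
$$p_y(\omega)=e^{-\kappa t(|y|-|D|)}\prod_{j\in D}\kappa e^{-\kappa s_j}.$$
Let $M_s$ be the number of excited qubits at time $s$, and set
$$x_s=\frac{m-2M_s}{\sqrt m},\qquad B_s=g\,x_s^{k-1}.$$
Let $U_\pm(y,\omega)$ be the probe unitary generated by $\pm hX+B_sZ$ on $[0,t]$.

The Hamiltonians are diagonal on the bath. The jump expansion of $e^{t\mathcal L_\pm}$ therefore has Kraus operators
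$$K_\pm(\omega)=\sum_{y\supseteq D}\sqrt{p_y(\omega)}\;U_\pm(y,\omega)\otimes|y\setminus D\rangle\langle y| .$$
Define $V_\pm\psi$ to be the square-integrable function $\omega\mapsto K_\pm(\omega)\psi$. For fixed $D$, the map $y\mapsto y\setminus D$ is injective on sets containing $D$. So $(V_+-V_-)^\dagger(V_+-V_-)$ is block diagonal in $y$, and
$$\|V_+-V_-\|^2\le\max_y\ \mathbb E_{\omega\sim p_y}\|U_+(y,\omega)-U_-(y,\omega)\|^2 .\tag{8}$$
Duhamel's formula gives $\|U_+-U_-\|\le2ht$. It remains to prove a bound independent of $t$.

*Step 2: the time spent near resonance.* Let $\vartheta=\frac12(\nu/\lambda)^{1/k}$, so that $\frac12\le\vartheta\le\frac12\sqrt m$. The path $x_s$ is nondecreasing. Thus $[0,t]$ splits into three intervals, possibly empty, on which $x_s<-\vartheta$, $|x_s|\le\vartheta$ and $x_s>\vartheta$. Let $\ell$ be the length of the middle interval.

The condition $|x_s|\le\vartheta$ allows at most $\vartheta\sqrt m+1\le3\vartheta\sqrt m$ values of $M_s$, all at least $m/4$. Each value is visited at most once, for an exponential holding time of rate at least $\kappa m/4$. For every $y$, Minkowski's inequality gives
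$$(\mathbb E\,\ell^2)^{1/2}\le3\vartheta\sqrt m\cdot\frac{4\sqrt2}{\kappa m}\le\frac{17\vartheta}\nu=O(1/\Lambda_*).\tag{9}$$
On each outer interval, $B_s$ is a monotone step function of constant sign, and
$$|B_s|\ge\mu:=g\vartheta^{k-1}=\Omega(\Lambda_*).\tag{10}$$

*Step 3: away from resonance.* Let $B^{(1)},\dots,B^{(r)}$ be the successive values of the field on an outer interval. Put $\alpha_j=\arctan(h/B^{(j)})$ and $\mathsf R(\alpha)=e^{-\mathrm i\alpha Y/2}$. Then $hX+B^{(j)}Z$ is a real multiple of $\mathsf R(\alpha_j)Z\mathsf R(-\alpha_j)$. The evolution over the interval thus equals
$$\mathsf R(\alpha_r)\,E_r\,\mathsf R(\alpha_{r-1}-\alpha_r)\,E_{r-1}\cdots\mathsf R(\alpha_1-\alpha_2)\,E_1\,\mathsf R(-\alpha_1)$$
for some diagonal unitaries $E_j$.

We have $\|\mathsf R(\alpha)-I\|\le|\alpha|/2$, and the $\alpha_j$ are monotone and of one sign. Deleting all the rotations therefore changes the product by at most
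$$\tfrac12\big(|\alpha_1|+|\alpha_1-\alpha_r|+|\alpha_r|\big)=\max_j|\alpha_j|\le h/\mu .$$

*Step 4: conclusion.* On the middle interval, deleting $hX$ changes the evolution by at most $h\ell$. So $U_+$ is within $h(\ell+2/\mu)$ of a diagonal unitary. Since $U_-=ZU_+Z$, it is within the same distance of the same unitary. Hence
$$\|U_+-U_-\|\le2h(\ell+2/\mu).$$
Combining this with (8), (9) and (10) proves the lemma for $\nu\ge\lambda$.

For $\nu<\lambda$, the evolution is unitary and $\Lambda_*\le2\lambda$. Duhamel's formula and Step 3, with the constant field $\lambda/2$, give $\|U_+-U_-\|\le2h\min\{t,2/\lambda\}$. ∎

### 4.2 Experiment count and total evolution time

**Theorem 4.2** (Control-free lower bounds). *Let $n\ge2$ and $0\le\nu\le\lambda\sqrt{n-1}$. Any control-free learner that solves Problem 1 with probability at least $2/3$ satisfies*
$$\max_\pm\mathbb E_\pm[N]=\Omega(\Lambda_*^2/\varepsilon^2),\qquad\max_\pm\mathbb E_\pm[T_{\rm tot}]=\Omega(\Lambda_*/\varepsilon^2),$$
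*where $\mathbb E_\pm$ denotes expectation under $\mathcal L_\pm$.*

*Proof.* Let $F(\rho,\sigma)=\operatorname{tr}|\sqrt\rho\sqrt\sigma|$ be the fidelity. Consider an experiment of duration $t$, and let $\psi$ purify its input, including any ancillas. Its two possible outputs have fidelity at least
$$\operatorname{Re}\langle V_+\psi,V_-\psi\rangle\ge1-\tfrac12\|V_+-V_-\|^2\ge1-\Delta(t),$$
where, by Lemma 4.1, we may take
$$\Delta(t)=C'\varepsilon^2\min\{\Lambda_*^{-2},\,t/\Lambda_*\}.$$

Just before experiment $j$, the learner holds a state $\bigoplus_\pi\rho_\pm^\pi$. Here $\pi$ is the classical history, which has probability $\operatorname{tr}\rho_\pm^\pi$ and determines the next input and its duration $t_j$. For continuous histories, read the sums as integrals. Once the learner has stopped, set $t_j=0$.

The experiment tensors each block with its output. Fidelity is additive over blocks and multiplicative under tensor products, and
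$$F(\rho_+^\pi,\rho_-^\pi)\le\tfrac12(\operatorname{tr}\rho_+^\pi+\operatorname{tr}\rho_-^\pi).$$
So experiment $j$ lowers the fidelity between the learner's two possible states by at most $\frac12\sum_\pm\mathbb E_\pm\Delta(t_j)$. Every other operation is the same channel under both hypotheses and cannot lower it.

The fidelity starts at $1$. Success with probability $2/3$ forces the trace distance to reach at least $1/3$ as $j\to\infty$. By the Fuchs–van de Graaf inequality, the fidelity must then fall below $0.95$. Therefore
$$\frac12\sum_\pm\mathbb E_\pm\sum_j\Delta(t_j)\ge0.05 .$$
The two terms in the definition of $\Delta$ give the two bounds. ∎

### 4.3 Lower bounds with control

**Theorem 4.3.** *Under the same conditions on $n$ and $\nu$, a learner with control needs $\Omega(\Lambda_*/\varepsilon+\lambda^2/\varepsilon^2)$ experiments and $\Omega(\lambda/\varepsilon^2)$ total evolution time in the worst case.*

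*Proof.* By Lemma 4.1, the channels $e^{t\mathcal L_\pm}$ are $O(\varepsilon/\Lambda_*)$-close in diamond norm, uniformly in $t$. Replace one by the other, one experiment at a time. The final states of any protocol with at most $N$ experiments then have trace distance $O(N\varepsilon/\Lambda_*)$. This must be at least $1/3$, so $N=\Omega(\Lambda_*/\varepsilon)$.

The other two bounds are due to [ACG+26, Section 4]. They show that distinguishing the single-qubit generators $\rho\mapsto\gamma(Z\rho Z-\rho)$ with $\gamma\in\{\lambda/4,\lambda/4+4\varepsilon\}$ takes $\Omega(\lambda^2/\varepsilon^2)$ experiments and $\Omega(\lambda/\varepsilon^2)$ time, even with control. Both generators lie in $\mathcal C(\lambda,0)$. ∎
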